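# MODIFYING A CHOLESKY FACTORIZATION WITH SPARSE ROWS ALMOST AS FAST AS ANY OFFLINE SCHEDULE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a symmetric positive definite matrix of order $n$, with at most $\Delta$ off-diagonal nonzeros per row, undergo sparse updates and downdates that may change its pattern. We give a deterministic online method that maintains an explicit $\mathbf{LDL}^{\mathsf T}$ factorization and reorders it as it goes. In exact arithmetic, its total running time, symbolic work included, is at most $\Delta^{O(1)}n^{o(1)}$ times the operation count of any offline schedule. Such a schedule knows the whole sequence in advance, uses the method of Davis and Hager at each step, and may reorder at any time by exchanges or by partial or complete refactorizations, paid for at classical rates. By contrast, the best fixed ordering can lose a factor of order $n^2$, even when $\Delta=3$. The proof rests on a lower bound for all schedules in terms of the connectivity among recently modified variables.

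**Key words.** Cholesky factorization, sparse matrices, matrix updates, elimination orderings, competitive analysis, expander hierarchies

**AMS subject classifications.** 65F05, 65F50, 68W27

## 1. Introduction.

This paper concerns the choice of elimination ordering for a Cholesky factorization that is modified many times. Davis and Hager [6] showed how to apply a sparse update or downdate in time proportional to the number of entries of $\mathbf L$ that change. That is optimal once the ordering is fixed, but the ordering determines how many entries change. They observed in [6, section 7.3] that different stages of one computation favor different orderings, and they suggested refactorizing when the factor grows too large. This leaves the question of when and how to reorder, without knowing the future, so that the total work is as small as possible.

We answer this question up to a factor $\Delta^{O(1)}n^{o(1)}$, for matrices with at most $\Delta$ off-diagonal nonzeros per row and in exact arithmetic. The comparison holds for each individual sequence of modifications, against a competitor who sees that sequence in advance. The competitor pays only for numerical work. Our method is charged for everything it does, including the search for orderings. The precise statement is Theorem 3.1.

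The extensions of [6] to row modifications and supernodes [7, 8] keep the ordering fixed, as does the analysis for small treewidth in [9]. Reordering during a computation is common in robotics and graphics. In particular, iSAM2 [11] keeps recently used variables last and refactorizes only the top of the elimination tree; see also [20, 22]. We know of no competitive guarantee for these methods. For a single matrix of bounded degree, nested dissection is within a polylogarithmic factor of optimal [1]. Dynamic tree decompositions [10, 12] control the width of an ordering, but width does not determine the cost of a given sequence of updates.

Our form of optimality is modeled on dynamic optimality for binary search trees [19, 21]. That notion has been extended to elimination trees of a fixed tree, with unit cost per node and a ratio of $O(\log\log n)$ [4]; see also [3]. Here the graph changes and may have large separators, and each node costs the length of its column.

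The method keeps the variables in layers according to how recently they were modified, and rebuilds the layers at geometrically increasing intervals, as in [2]. Each layer is a boundary-linked expander hierarchy in the sense of Goranci, Räcke, Saranurak, and Tan [10]. Damaged clusters are repaired with a ladder of thresholds, an idea from expander pruning [15, 18]. Our lower bound uses the rank function of a tangle [16]. The new ingredients are this lower bound and a rule for moving variables between layers. Together they show that *the whole lifetime cost of a layer has already been paid by every schedule before the layer is built*.

Section 2 fixes notation, and section 3 defines schedules and states the main theorem. Section 4 proves the lower bound. The symbolic method is given in section 5 and analyzed in section 6. Section 7 treats the numerical factors and completes the proof. Section 8 discusses what remains open.

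## 2. Notation.

Matrices and vectors are bold, the variables form the set $V=\{1,\dots,n\}$, and logarithms are to base 2. We assume that $n$ is large, and put
$$q=2^{(\log n)^{4/5}\log\log n}=n^{o(1)}.$$
We write $f\lesssim g$ if $f\le(\Delta q)^{O(1)}g$, with an absolute constant in the exponent. An arithmetic operation on real numbers is exact and takes unit time, as does a test for zero.

Let $G$ be a graph with an ordering of its vertices, and let $N(S)$ be the set of vertices outside $S$ that have a neighbor in $S$. Let $\mathcal T_u$ be the component containing $u$ in the subgraph induced by $u$ and the earlier vertices. Then $\mathcal T_u$ is the subtree of the elimination forest rooted at $u$. The pattern of column $u$ and its length are [14, 17]
$$\mathcal L_u=\{u\}\cup N(\mathcal T_u),\qquad c_u=|\mathcal L_u|.$$
The union of the paths from a set $W$ to the roots is $\mathcal P(W)=\{u:\mathcal T_u\cap W\neq\emptyset\}$. In a subgraph with the induced ordering, $\mathcal T_u$ and $\mathcal L_u$ can only be smaller. Every member of $\mathcal L_u$ lies in $\mathcal P(\{u\})$, and the $j$th from last has a column of length at least $j$.

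An *end* is a pair consisting of an edge and one of its endpoints, and it is located at that endpoint. For $A,C\subseteq V$, let $e_C(A)$ be the number of edges of $G[C]$ with exactly one endpoint in $A$. A set $\mathcal E$ of ends located in $C$ is *$\psi$-expanding in $C$*, where $0<\psi\le1$, if for every $A\subseteq V$,
$$e_C(A)\ \ge\ \psi\min\{\text{ends of }\mathcal E\text{ in }A,\ \text{ends of }\mathcal E\text{ outside }A\}.$$

## 3. Schedules and their cost.

The input consists of symmetric positive definite matrices $\mathbf M_0,\dots,\mathbf M_s$ and graphs $G_0,\dots,G_s$ on $V$ of maximum degree at most $\Delta$. The graph $G_\tau$ contains the off-diagonal pattern of $\mathbf M_\tau$. Step $\tau\geq 1$ presents a nonempty set $W_\tau$ of at most $\Delta+1$ variables, together with changes to the matrix and the graph that are confined to $W_\tau\times W_\tau$. Between steps, linear systems with dense right-hand sides may be presented for solution.

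In the main case, $\mathbf M_\tau=\mathbf M_{\tau-1}\pm\mathbf{ww}^{\mathsf T}$ and $W_\tau$ is the pattern of $\mathbf w$. This includes adding or deleting a column of $\mathbf A$ in $\mathbf{AA}^{\mathsf T}$.

A *schedule* knows the entire input. It chooses an initial ordering, may reorder any number of times between steps, and pays as follows.

1. The initial factorization costs $\sum_uc_u^2$.
2. Step $\tau$ costs $\sum_{u\in\mathcal P(W_\tau)}c_u$, evaluated in the graph $G_{\tau-1}\cup G_\tau$.
3. A solve costs $\sum_uc_u$.
4. A block $B$ of consecutive variables may be permuted arbitrarily at cost
$$\sum_{u\in B}c_u\,\bigl(|\mathcal L_u\cap B|-1\bigr),$$
evaluated before or after the permutation, as the schedule prefers.

Each term is said to be *charged to column* $u$. Rule 2 is the cost of the method in [6]. Rule 4 is, in order of magnitude, the classical cost of the eliminations within $B$, with the Schur complement supplied free. Taking $B=V$ gives a complete refactorization. Exchanging a child with its parent costs the length of one column, and exchanging two unrelated consecutive variables costs nothing.

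**THEOREM 3.1.** *There is a deterministic online method that holds an ordering and the explicit $\mathbf{LDL}^{\mathsf T}$ factorization of $\mathbf M_\tau$ in that ordering after every step $\tau$, and that answers all solves. For every input as above and every schedule, its total running time is at most*
$$(\Delta q)^{O(1)}\cdot(\text{cost of the schedule}).$$
*After every step, the number of nonzeros in $\mathbf L$ is within the same factor of the minimum of $\sum_uc_u$ over all orderings of $G_\tau$.*

The schedules include the best fixed ordering in hindsight, and the best choice of times and orderings for refactorization. Reordering can matter greatly. Let every $G_\tau$ be the same 3-regular expander, and modify each diagonal entry in turn $n^2$ times. A schedule that moves the active variable to the last position pays $O(n^3)$ in total. In any fixed ordering, more than half the variables lie below a column of length $\Omega(n)$, by the proof of Lemma 4.2. Each update of such a variable costs $\Omega(n^2)$, so the total is $\Omega(n^5)$.

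## 4. A lower bound for schedules.

Given a set $\mathcal E$ of ends, call a vertex set *heavy* if it contains more than half of them. Any two heavy sets intersect. All graphs in this section have maximum degree at most $\Delta$.

**LEMMA 4.1.** *Let $\mathcal E$ be $\psi$-expanding in $C$, and let $1\le t\le\psi|\mathcal E|/(40\Delta)$. If $|Y|\le9t$, then $G[C]-Y$ has a heavy component.*

*Proof.* Partition $C$ into the components of $G[C]-Y$ and the single vertices of $Y\cap C$. A single vertex has at most $\Delta$ ends and is not heavy. If no part is heavy, some union $A$ of parts contains between a quarter and three quarters of $\mathcal E$. Then $\psi|\mathcal E|/4\le e_C(A)\le9t\Delta$, a contradiction. ∎

**LEMMA 4.2.** *Let $C_1,C_2,\dots$ be disjoint nonempty sets, and let $\mathcal E_j$ be $\psi$-expanding in $C_j$. For $p\in\{1,2\}$ and every ordering,*
$$\sum_j|\mathcal E_j|^{p+1}\le(2\Delta/\psi)^{O(1)}\sum_uc_u^p.$$

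*Proof.* We compare the $j$th term with the columns in $C_j$. Put $t=\lfloor\psi|\mathcal E_j|/(40\Delta)\rfloor$. If $t=0$, one column suffices. Otherwise take a minimal heavy subtree $\mathcal T_u$ in the elimination forest of $G[C_j]$. Deleting $\mathcal L_u$ leaves no heavy component, so $|\mathcal L_u|>9t$ by Lemma 4.1. The members of $\mathcal L_u$ contribute at least $1^p+\dots+(9t)^p$. ∎

Now let $I$ be an interval of steps whose last step is $\tau_1$, and put $X=\bigcup_{\tau\in I}W_\tau$. Let $\mathrm{cost}(I)$ be what a given schedule pays for the steps of $I$ and the reorderings between them. Clearly $\mathrm{cost}(I)\ge|I|$.

**LEMMA 4.3.** *Let $H$ be a subgraph of $G_{\tau_1}$, let $\mathcal E$ be a set of ends located in $V(H)$, and let $t\ge1$ be an integer. Suppose that $H-Y$ has a heavy component whenever $|Y|\le9t$, and that this component meets $X$ whenever $|Y|<3t$. Then at least $t^3/(\Delta+1)$ of $\mathrm{cost}(I)$ is charged to columns in $V(H)$.*

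*Proof.* For a graph $F$, write $\Gamma_F(Y)$ for the heavy component of $F-Y$. Let $\rho_F(Z)$ be the least size of a set $Y$ such that $\Gamma_F(Y)$ avoids $Z$, truncated at $3t$. We call a smallest such $Y$ a *witness* for $Z$. The function $\rho_F$ is monotone. Adding a vertex to $Z$ raises it by at most one, because the vertex can also be added to $Y$.

*Step 1: a subgraph that does not change.* Go backward through $I$, adding the vertices of $W_\tau\cap V(H)$ one at a time to a set $X'$. Stop as soon as $\rho_H(X')=3t$, say at step $\tau^*$. By the stopping rule, there is a set $Y_0$ with $|Y_0|\le3t$ such that $\Gamma_H(Y_0)$ avoids $X'$.

Obtain $H'$ from $H$ by deleting the edges with both endpoints in $X'$. Then $H'\subseteq G_\tau$ for $\tau^*\le\tau\le\tau_1$. If $|Y|\le6t$, the heavy set $\Gamma_H(Y\cup Y_0)$ avoids $X'$, so it is connected in $H'-Y$. Thus $\Gamma_{H'}(Y)$ exists. A component of $H'-Y$ that avoids $X'$ is also a component of $H-Y$, so $\rho_{H'}(X')=3t$. From now on $\Gamma$, $\rho$, and $N$ refer to $H'$.

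*Step 2: $\rho$ is submodular.* We claim that
$$\rho(Z_1\cup Z_2)+\rho(Z_1\cap Z_2)\le\rho(Z_1)+\rho(Z_2).$$
If a term on the right equals $3t$, this follows from monotonicity. Otherwise take witnesses $Y_1,Y_2$, and put $\Gamma_j=\Gamma(Y_j)$. Both $\Gamma_1\cap\Gamma_2$ and $\Gamma_1\cup\Gamma_2$ contain $\Gamma(Y_1\cup Y_2)$, so both are heavy. Their neighborhoods lie in $Y_1\cup Y_2$. Deleting the neighborhood of either set leaves a heavy component inside that set. The first set avoids $Z_1\cup Z_2$, and the second avoids $Z_1\cap Z_2$. The claim follows from
$$|N(\Gamma_1\cap\Gamma_2)|+|N(\Gamma_1\cup\Gamma_2)|\le|N(\Gamma_1)|+|N(\Gamma_2)|\le|Y_1|+|Y_2|.$$

*Step 3: one column for each threshold.* Fix an ordering and an integer $\theta$ with $t\le\theta<2t$. Let $Z_\theta$ be the longest final segment of the ordering of $V(H)$ with $\rho(Z_\theta)\le\theta$, and let $u_\theta$ be the vertex of $H$ just before it. Then $\rho(Z_\theta)=\theta$, and the vertices $u_\theta$ are distinct.

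Let $Y$ be a witness for $Z_\theta$. Every $v$ with $\rho(Z_\theta\cup\{v\})>\theta$ lies in $\Gamma(Y)$, and $u_\theta$ is one such vertex. Hence the subtree $\mathcal T$ of $u_\theta$ in $H'$ contains $\Gamma(Y)$. A heavy connected set that avoids $N(\mathcal T)$ lies inside $\mathcal T$, and so it avoids $Z_\theta$. Consequently, in every graph containing $H'$,
$$\rho(N(\mathcal T))\ge\theta,\qquad N(\mathcal T)\subseteq\mathcal L_{u_\theta}\cap Z_\theta,\qquad c_{u_\theta}>t,\tag{4.1}$$
and
$$\rho(Z_\theta\cup\{v\})>\theta\quad\Longrightarrow\quad u_\theta\in\mathcal P(\{v\}).\tag{4.2}$$

*Step 4: counting.* Follow the schedule from step $\tau^*$ to step $\tau_1$. Let $Q_\theta$ accumulate every set $Z_\theta$ that occurs, and every vertex of $X'$ when it is modified. The value $\rho(Q_\theta)$ rises from $\theta$ to $3t$, hence by more than $t$.

A modification raises $\rho(Q_\theta)$ by at most $\Delta+1$. By submodularity and (4.2), it does so only if $u_\theta\in\mathcal P(W_\tau)$. In that case more than $t$ is charged to $u_\theta$.

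Consider a permutation of a block $B$, and let $Z$ be the set of vertices of $H$ after $B$. We have $u_\theta\in B$ exactly when
$$\rho(Z)\le\theta<\rho\bigl(Z\cup(B\cap V(H))\bigr),$$
and this condition is the same in both orderings. If it fails, $Z_\theta$ does not change. If it holds, then $Z\subseteq Q_\theta$, and submodularity bounds the rise in $\rho(Q_\theta)$ by $\theta-\rho(Z)$. In either ordering, (4.1) gives
$$\theta\le\rho(N(\mathcal T))\le\rho(Z)+|N(\mathcal T)\cap B|\le\rho(Z)+|\mathcal L_{u_\theta}\cap B|-1.$$
The charge to $u_\theta$ is therefore at least $t$ times the rise.

Each unit of rise thus accounts for a charge of at least $t/(\Delta+1)$ to the current $u_\theta$. Summing over the $t$ values of $\theta$ proves the lemma. ∎

**THEOREM 4.4.** *Let $C_1,C_2,\dots$ be disjoint, and let $\mathcal E_j$ be $\psi$-expanding in $C_j$ in the graph $G_{\tau_1}$. Suppose that each end in $\bigcup_j\mathcal E_j$ is assigned a path in $G_{\tau_1}$ from its vertex to $X$, and that no edge lies on more than $\kappa\ge1$ of these paths. Then, for every schedule,*
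$$\sum_j|\mathcal E_j|^3\le(2\Delta\kappa/\psi)^{O(1)}\,\mathrm{cost}(I).$$

*Proof.* A vertex lies on at most $2\Delta\kappa$ paths, counting those of length zero. Hence $\sum_j|\mathcal E_j|\le2\Delta\kappa(\Delta+1)|I|$. This takes care of the indices $j$ for which
$$t_j=\lfloor\psi|\mathcal E_j|/(40\Delta\kappa)\rfloor$$
is zero.

For any other $j$, let $H_j$ be the union of $G_{\tau_1}[C_j]$ and the paths assigned to $\mathcal E_j$. By Lemma 4.1, $H_j-Y$ has a heavy component when $|Y|\le9t_j$. If $|Y|<3t_j$, then $Y$ meets fewer than half of these paths. Some end in the heavy component therefore has a path that avoids $Y$, so the component meets $X$.

Lemma 4.3 now gives a charge of at least $t_j^3/(\Delta+1)$ to $V(H_j)$. Each vertex belongs to at most $1+2\Delta\kappa$ of the graphs $H_j$, and the result follows. ∎

## 5. Modifying the symbolic structure.

### 5.1. Levels and clusters.

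Set
$$R=\lceil(\log n)^{1/5}\rceil,\qquad h=2R,\qquad J=(R+1)h,\qquad b=\lceil n^{6/R}\rceil,\qquad\eta=2^{-1-\lceil(\log n)^{4/5}\rceil}.$$

Each edge has a *level* in $\{1,\dots,J\}$ or is *loose*, which we regard as level $\infty$. Between steps no edge is loose. For $0\le i\le R$, *layer* $i$ consists of the levels $(R-i)h+1,\dots,(R-i+1)h$. The level of a vertex is the largest level of its edges, or 0 if it has none. Variables are eliminated in order of increasing level, with ties broken by index. Thus layer $R$ is eliminated first and layer 0 last.

A *cluster of level* $\ell$ is a connected component of the graph formed by $V$ and the edges of level at most $\ell$. Its *children* are the clusters of level $\ell-1$ that it contains. For a cluster $C$ of level $\ell\geq 0$ we use the following terms.

- An end located in $C$ is an *own* end if its edge has level $\ell$, and an *outer* end if its edge has a larger level. The own ends belong to the *own edges* of $C$.
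- An outer end whose edge is not loose is a *port*.
- The *size* $k(C)$ is the number of own and outer ends.
- The weight $\mu$ assigns $\eta$ to each own end and 1 to each outer end.
- $C$ is *proper* if it has an own edge. A cluster of positive level that is not proper coincides with its only child.
- $C$ is an *$\alpha$-expander* if, for every partition of its children into two sides, the number of own edges between the sides is at least $\alpha$ times the smaller $\mu$-weight.

**LEMMA 5.1.** *Let $u$ have level $\ell\in\{1,\dots,J\}$, and let $C$ be its cluster of level $\ell$. Then $C$ is proper, $\mathcal T_u\subseteq C$, and $c_u\le k(C)$. At most $k(C)$ vertices of $C$ have level $\ell$.*

*Proof.* Every edge incident with $\mathcal T_u$ has level at most $\ell$, so $\mathcal T_u\cup\mathcal L_u\subseteq C$. Every vertex of $C$ of level at least $\ell$ carries an own or outer end. This includes all of $\mathcal L_u$. ∎

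We use the following result, which builds on [5]. In a graph with edge weights and vertex demands, the *sparsity* of a cut is its weight divided by the smaller of the demands on its two sides.

**THEOREM 5.2** (Li and Saranurak [13, Theorem 2.4 and Corollary 2.5]). *Let a graph have $m$ edges, with edge weights and vertex demands in $[1,\omega]$, and let $r\ge1$. There are deterministic algorithms for the following tasks.*

(a) *If the graph is connected and $0<\xi\le1$, either certify that every cut has sparsity at least $\xi$, or find a cut of sparsity at most $(\log m)^{O(r^4)}\xi$. The time is $m(m\omega)^{O(1/r)}$.*

(b) *For $0<\epsilon\le1$, partition the vertices so that the edges between parts weigh at most $\epsilon/2$ times the total demand, and every cut of the subgraph induced by a part has sparsity at least $\epsilon/((\log m)^{O(r^4)}\log\omega)$. The time is $m(m\omega)^{O(1/r)}\log(m\omega)$.*

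We apply the theorem to graphs whose vertices are clusters. Parallel edges are merged into weighted edges, and loops count toward demands only.

Part (a), with a large constant $r$, demands $\mu/\eta$, and $\xi=\alpha\eta$, gives a routine $\mathrm{TEST}(C,\alpha)$ that takes time $\lesssim k(C)^2$. It either *accepts* $C$ as an $\alpha$-expander, or returns a cut of the children with at most $\gamma\alpha$ times the smaller $\mu$-weight in own edges. Here $1\le\gamma=(\log n)^{O(1)}$.

Part (b), with $r=R$, $\epsilon=\eta$, and demands equal to degrees, takes time $\lesssim m$ on a multigraph with $m\le n^2$ edges. It leaves at most $\eta m$ edges between parts, and each part has sparsity at least some fixed $\phi$ with $1\ge\phi\ge q^{-O(1)}$.

Finally, set
$$\lambda=\lceil\log(4Jn^2/\eta)\rceil,\qquad\Lambda=16\gamma\lambda,\qquad\alpha_i=\Lambda^{-(R+1-i)}\quad(0\le i\le R),$$
$$\beta=2/\alpha_0,\qquad\psi=\eta\phi\beta^{-J}/2.$$
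Then $\Lambda\ge2J+1$. Since $RJ=O((\log n)^{3/5})$, the quantities $b$, $\beta^J$, and $1/\psi$ are all $q^{O(1)}$.

**LEMMA 5.3.** *Suppose that all clusters of levels $1,\dots,\ell$ are $\alpha_0$-expanders, and let $A\subseteq V$. For each cluster $C$ of level $\ell$, one of $A$ and $V\setminus A$ can be named its home side, so that the own and outer ends off that side have $\mu$-weight at most $\beta^\ell e_C(A)$. In particular, at most $e_C(A)/\psi$ of these ends lie off the home side, and the own and outer ends of $C$ are $\psi$-expanding in $C$.*

*Proof.* At level 0, take the side containing the vertex. At level $\ell$, group the children by their home sides. An own edge between the two groups either leaves $A$ or has an end off the home side of its child. By induction there are at most $\beta^{\ell-1}e_C(A)$ such edges. The lighter group therefore has weight at most $\beta^{\ell-1}e_C(A)/\alpha_0$.

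Give $C$ the home side of the heavier group. An end off this side belongs to the lighter group or is off the home side of its child. The total weight of such ends is at most $(1+1/\alpha_0)\beta^{\ell-1}e_C(A)\le\beta^\ell e_C(A)$. Every own or outer end weighs at least $\eta$, which gives the last assertion. ∎

### 5.2. Building a layer.

The next algorithm is called when layers $0,\dots,i$ are empty and all clusters are $\alpha_0$-expanders.

**ALGORITHM 1** (build layer $i$). For each level $\ell$ of layer $i$, in increasing order:

1. Form the multigraph whose edges are the loose edges and whose vertices are the clusters of level $\ell-1$ that they touch.
2. Partition it by Theorem 5.2(b), and give level $\ell$ to every edge inside a part.
3. While some proper cluster $C$ of level $\ell$ has not been accepted, run $\mathrm{TEST}(C,\alpha_R)$. If it returns a cut, make the edges of that cut loose again.

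For a part found in step 2, let $K$ be its number of ends in the multigraph. The *volume* $\mathcal V$ of the build is the sum of $K^3$ over all parts at all $h$ levels.

**LEMMA 5.4.** *Algorithm 1 leaves no loose edge and takes time $\lesssim1+\mathcal V$. The proper clusters that it creates are $\alpha_R$-expanders and satisfy $\sum_Ck(C)^3\le\mathcal V$. The $K$ ends of each part are $\psi$-expanding in the vertex set of that part.*

*Proof.* Suppose that a level starts with $m$ loose edges and that step 3 cuts $x$ edges. Let $\bar\mu$ be the weights at the end of step 3, which bound the earlier weights. Charge each cut to its side of smaller $\bar\mu$-weight. When a child is charged, the weight of its cluster at least halves, so it is charged at most $\lambda$ times. The total weight is at most $2\eta m+2(\eta m+x)$. Hence
$$x\le\gamma\alpha_R\lambda\,(4\eta m+2x)=(4\eta m+2x)/16,$$
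and $x\le\eta m$. At most $2\eta m$ edges remain loose. Since $m<n^2$ and $(2\eta)^h\le n^{-2}$, none remain after $h$ levels.

A part causes $O(K)$ tests, each taking time $\lesssim K^2$, and the sizes of its proper clusters sum to at most $K$. This gives the bounds on time and size.

For the last assertion, apply the induction step of Lemma 5.3 to the part, with unit weights and with $\phi$ in place of $\alpha_0$. At most $2\beta^{\ell-1}/\phi\le1/\psi$ ends per crossing edge lie off its home side. ∎

### 5.3. Update and downdate.

An edge is removed from its level by the following operation.

**ALGORITHM 2** (lift an edge $e$ of level $\ell\le J$).

1. For $j\ge\ell$, let $C_j$ be the cluster of level $j$ that contains $e$.
2. For each $j>\ell$ such that $C_j$ is proper, choose an own edge of $C_j$ with an end in $C_{j-1}$.
3. Make $e$ and all the chosen edges loose.

The choice in step 2 is possible because $C_j$ is connected and has an own edge. We call $e$ *primary* and the chosen edges *followers*, and we say that all of them are lifted. The *predecessor* of a follower is the edge of next lower level in the same lift. A follower has an outer end in the cluster of which its predecessor is an own edge.

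The only proper clusters affected by a lift are the proper $C_j$, and each of them loses exactly one own edge. Clusters of level less than $\ell$, and their weights, do not change.

The *index* of step $\tau$ is the largest $i\le R$ such that $b^i$ divides $\tau$. Step 0 has index $R$. It makes all edges of $G_0$ loose and builds layer $R$. The later steps are as follows.

**ALGORITHM 3** (step $\tau$ of index $i$).

1. Discard layers $0,\dots,i$, making all their edges loose.
2. While some edge incident with $W_\tau$ is not loose, lift it.
3. For $\ell=1,\dots,(R-i)h$:

   (a) While some proper cluster $C$ of level $\ell$ is not known to be an $\alpha_i$-expander, run $\mathrm{TEST}(C,\alpha_i)$. If it returns a cut, lift every edge of the cut.

   (b) For each cluster of level $\ell$ that was proper at the start of the step and has since fallen into several clusters, keep one with the most ports. Lift the edges at the ports of the others until those clusters have no ports.
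4. Change $G_{\tau-1}$ into $G_\tau$. New edges are loose.
5. Build layer $i$.

The lifts in 3(b), and all the work at higher levels, leave the clusters of level $\ell$ unchanged. Stage 4 concerns only vertices all of whose edges are loose, so it affects no proper cluster. Thus Algorithm 1 is applicable in stage 5, and we have two invariants.

**(I1)** After a step of index $i$, layers $0,\dots,i-1$ are empty and all clusters are $\alpha_i$-expanders.

**(I2)** Once stage 3 has finished with level $\ell$, each cluster of level $\ell$ from the start of the step contains at most one current cluster of level $\ell$ that has ports.

For a proper cluster, (I2) is enforced by 3(b). Any other cluster coincides with a vertex or a proper cluster of lower level, and inherits the property from it.

## 6. Linking the loose edges to recent modifications.

Fix a step $\tau_1$ of index $i<R$. Let $\tau_0$ be the last earlier step of larger index, and put
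$$I=\{\tau_0+1,\dots,\tau_1\},\qquad X=\bigcup_{\tau\in I}W_\tau.$$
Call the levels of layers $i+1,\dots,R$ *deep*, and likewise the edges and ports at these levels. At the end of step $\tau_0$ every edge is deep. During $I$ no edge becomes deep, and an edge ceases to be deep only by being lifted. In this section, only lifts of deep edges during $I$ are counted.

The clusters of deep levels at the end of step $\tau_0$ are the *reference clusters*, and $\mu_0$ denotes their weights at that time. By (I1) they are $\alpha_{i+1}$-expanders. Every test in stage 3 during $I$ uses a threshold of at most $\alpha_i=\alpha_{i+1}/\Lambda$. This gap keeps the repairs small.

**LEMMA 6.1.** *Let $C$ be a proper reference cluster of level $\ell$. Let $x$ be the number of its own edges lifted as primary edges in 3(a), and let $a$ be the number of its other lifted own edges. Let $p$ be the number of deep edges lifted as primary edges in 3(b), at level $\ell$, for clusters inside $C$. Then*
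$$x\le a\qquad\text{and}\qquad p\le16a/\alpha_0.$$

*Proof.* We look at the structure between steps, and within a step after the levels below $\ell$ have been processed. Let $D$ be a reference child of $C$. By (I2) and induction on the steps, all remaining deep ports of $D$ lie in a single current cluster of level $\ell-1$, which we call the *heir* of $D$. Every proper cluster of level $\ell$ inside $C$ is then a union of heirs.

Let $y(D)$ be the number of own ends of $C$ in $D$ that are lifted during $I$. We claim that an heir that still has an end of level $\ell$ has weight at most
$$\bar\mu(D)=\mu_0(D)+(2J+1)\,y(D).$$
Indeed, lifted own ends add at most $y(D)$. Any other new outer end in the heir comes from a lift that began below level $\ell$. At that time the cluster of level $\ell-1$ containing the lift's primary edge also contained the heir, and so it had an end of level $\ell$. The lift therefore took a follower of level $\ell$ with an end in $D$, and it created at most $2J$ outer ends. Inserted edges add nothing, because their endpoints have no deep edges. This proves the claim.

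Partition the reference children of $C$ into groups, according to connectivity through the edges of level $\ell$ that survive all of $I$. Let $Z$ be a group of largest $\mu_0$-weight, and let $Z^c$ be the union of the others. Each other group has at most half of the $\mu_0$-weight, and all own edges leaving it were lifted. Expansion gives $\mu_0(Z^c)\le2(a+x)/\alpha_{i+1}$. Since $\sum_Dy(D)=2(a+x)$ and $2J+1\le1/\alpha_{i+1}$,
$$\bar\mu(Z^c)\le4(a+x)/\alpha_{i+1}.\tag{6.1}$$

Charge each cut found in 3(a) to its side of smaller $\bar\mu$-weight. The cut has at most $\gamma\alpha_i$ times that weight in edges. Each child is charged at most $\lambda$ times, because $\bar\mu(D)\ge\eta$ and the total weight is at most $4Jn^2$.

No cut divides a group. If $Z$ is ever charged, the other side of that cut lies in $Z^c$, so $\bar\mu(Z)\le\bar\mu(Z^c)$. The children that are ever charged thus have total weight at most $2\bar\mu(Z^c)$. By (6.1),
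$$x\le2\gamma\alpha_i\lambda\,\bar\mu(Z^c)\le\frac{8\gamma\lambda}{\Lambda}(a+x)=\frac{a+x}{2},$$
and $x\le a$.

Each edge counted by $p$ was lifted because of a port that was already an outer end of the reference cluster $C$. At most $\mu_0(Z^c)$ of these ports lie in $Z^c$.

The deep ports of $Z$ always lie in one current cluster of level $\ell$, since the group $Z$ remains connected. Hence 3(b) at level $\ell$ removes ports from $Z$ in at most one step. In that step it removes no more of them than the kept cluster has. By (I2), the ports of the kept cluster lie in children outside $Z$. At the start of the step they were outer ends of heirs belonging to a proper cluster, so the claim above bounds their number by $\bar\mu(Z^c)$. Therefore $p\le2\bar\mu(Z^c)\le16a/\alpha_0$. ∎

**LEMMA 6.2.** *There is an integer $\kappa=q^{O(1)}$ with the following property. At the start of stage 5 of step $\tau_1$, each end of a loose edge can be assigned a path in $G_{\tau_1}$ from its vertex to $X$, so that no edge lies on more than $\kappa$ paths.*

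*Proof.* A loose edge was either inserted during $I$, in which case both endpoints lie in $X$, or lifted from a deep level during $I$. The primary edges of stage 2 have an endpoint in $X$. To every other lifted deep edge $f$ we assign a *cause*, which is again a lifted deep edge.

- If $f$ is a follower, its cause is its predecessor.
- If $f$ is counted by $x$ or $p$ for a reference cluster $C$ in Lemma 6.1, its cause is one of the $a$ edges of $C$. These causes are distributed as evenly as possible.

By Lemma 6.1, an edge causes at most $\nu=2+\lceil16/\alpha_0\rceil$ others. In every case there is a reference cluster of which the cause is an own edge, and in which $f$ has an own or outer end. Passing to the cause lowers the level, except when $f$ is primary in 3(a), and then the cause is not of that kind. So every chain of causes has length at most $2J$.

Fix $A\supseteq X$. The same set of edges leaves $A$ in $G_{\tau_0}$ and in $G_{\tau_1}$; let $d$ be their number. Apply Lemma 5.3 to the reference clusters. Call an edge *stray* if it leaves $A$, or if it has an own or outer end off the home side of some reference cluster. The clusters of one level are disjoint, so at most $(1+J/\psi)d$ edges are stray.

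Suppose that a lifted edge $f$ has an endpoint outside $A$ and is not stray. Then both endpoints are outside $A$, so $f$ has a cause. The reference cluster that they share has home side $V\setminus A$. Hence the cause is stray or also lies outside $A$. Following causes, we reach a stray edge within $2J$ moves.

At most $2\nu^{2J}(1+J/\psi)d$ lifted edges therefore have an endpoint outside $A$. The number of loose ends outside $A$ is at most $\kappa d$, where
$$\kappa=\lceil4\nu^{2J}(1+J/\psi)\rceil=q^{O(1)}.$$

Place a unit source at each loose end, give each edge capacity $\kappa$, and make $X$ the sink. We have just verified the cut condition. An integral maximum flow yields the paths. ∎

The paths are used only in the analysis. Let $\mathcal V_\tau$ be the volume of the build in step $\tau$.

**COROLLARY 6.3.** *For every schedule, $\mathcal V_{\tau_1}\lesssim\mathrm{cost}(I)$.*

*Proof.* At each of the $h$ levels of the build, the parts are disjoint. Their ends are $\psi$-expanding by Lemma 5.4, and they were loose when the build began. Apply Theorem 4.4 with the paths of Lemma 6.2, and sum over the levels. ∎

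## 7. The numerical factors.

### 7.1. Moving variables and refactorizing.

We store the factorization as
$$\mathbf M=\sum_ud_u\mathbf l_u\mathbf l_u^{\mathsf T}.$$
Each column $\mathbf l_u$ is a list of its nonzeros, indexed by the original names of the variables. A column then depends only on its variable and on the set of earlier variables.

During a step, let $U$ consist of the endpoints of the loose edges, together with $W_\tau$ once stage 2 is complete. These variables are placed last. Their terms are kept as an unordered collection, whose sum is the Schur complement on $U$. The variables that enter $U$ in stage 1 are already last, so their terms join the collection unchanged. An isolated variable can also join it at once.

When a lift brings another variable $u$ into $U$, we move it by exchanges. Let $v\notin U$ be the earliest variable after $u$ for which $z=\mathbf l_u(v)\ne0$. Moving $u$ up to $v$ changes no column. Moving it past $v$ is done by
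$$\bar d_v=d_v+z^2d_u,\qquad\bar{\mathbf l}_v=\frac{d_v\mathbf l_v+zd_u\mathbf l_u}{\bar d_v},\qquad\bar d_u=\frac{d_ud_v}{\bar d_v},\qquad\bar{\mathbf l}_u=\mathbf l_u-z\mathbf l_v.$$
These formulas preserve the sum of the two terms, keep both pivots positive, and give $\bar{\mathbf l}_u(v)=0$. We repeat until no such $v$ exists, and then add the term of $u$ to the collection.

Consider the ordering in force before $u$ began to move. Just before an exchange, the current subtree of $u$ is adjacent to $v$ and consists of vertices earlier than $v$. It therefore lies in the former subtree $\mathcal T_v$. So $v$ is a former ancestor of $u$, both columns are supported in $\{u\}\cup\mathcal L_v$, and the exchange takes $O(c_v\log n)$ time.

After stage 5 we sum the collection and add $\mathbf M_\tau-\mathbf M_{\tau-1}$, which is supported in $U\times U$. The result is the Schur complement of $\mathbf M_\tau$ on $U$. We factorize it in the new order by ordinary sparse elimination. Variables outside $U$ keep their levels and columns. Those in $U$ now belong to layer $i$ or are isolated. Thus we hold the factorization of $\mathbf M_\tau$ in the order of section 5.1.

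### 7.2. Running time.

For each proper cluster we store a list of its own and outer ends. Each vertex and each proper cluster points to the next proper cluster above it, if there is one. The cluster of a vertex at a given level is found by following at most $J$ pointers. After a lift, the affected clusters, lists, and pointers are recomputed from the lowest level upward, in time $\lesssim$ the sum of the sizes of the affected clusters.

Each proper cluster also records the largest threshold at which it has been accepted since it last changed. The clusters are listed by level and by this threshold, so stage 3(a) finds its work without searching.

**LEMMA 7.1.** *Apart from solves, the total running time is $\lesssim n+s+\sum_{\tau=0}^s\mathcal V_\tau$.*

*Proof.* By Lemmas 5.1 and 5.4, the build in step $\tau$ and the factorization that follows take time $\lesssim1+\mathcal V_\tau$, with an additional $O(n)$ in step 0.

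We charge the remaining work to the proper clusters created by builds. Let $C$ be one of them, of size $k$ when created. Until its layer is discarded, call the proper clusters of the same level inside $C$ its *remnants*.

Each lift that affects a remnant removes an own edge of $C$, so there are at most $k$ such lifts. Each creates at most $2J$ outer ends, and remnants gain outer ends in no other way. The remnants therefore always have total size at most $(2J+1)k$. The following work is charged to $C$.

*Exchanges.* A lift moves at most $2J$ variables. By Lemma 5.1, each passes only through columns of the proper clusters affected by that lift. In a remnant of $C$ there are $\lesssim k$ such columns. Each has length $\lesssim k$, even allowing for the variables already moved by the same lift. The final term of a moved variable is supported on that variable and the last column it passed, or on its own former column. We charge the later summation of this term to the cluster of that column. The charge to $C$ is $\lesssim k^2$ per lift.

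*Tests and bookkeeping.* A cluster is tested at most $R+1$ times before it changes, since the accepted thresholds increase. The remnants produced by one lift thus account for time $\lesssim k^2$ in tests. Recomputing them and counting their ports in 3(b) takes time $\lesssim k$.

*Discarding.* When the layer is discarded, the remnants have $\lesssim k$ columns of length $\lesssim k$. Summing their terms takes time $\lesssim k^3$.

The total charge to $C$ is $\lesssim k^3$, and Lemma 5.4 bounds the sum of these charges. What is left is $\lesssim1$ per step. ∎

### 7.3. Proof of Theorem 3.1.

Fix a schedule, and let $\mathrm{COST}$ be its total cost. Then $\mathrm{COST}\ge n+s$. We bound the volumes in Lemma 7.1 in three cases.

*The initial build.* Apply Lemma 4.2 with $p=2$ to the parts at each level. It shows that $\mathcal V_0\lesssim\sum_uc_u^2$ for every ordering of $G_0$, including the one chosen by the schedule.

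*Later builds of index $R$.* There are fewer than $n^2$ ends, so each such build has volume at most $hn^6\le hb^R$. One occurs every $b^R$ steps, so their total volume is at most $hs$.

*Builds of index $i<R$.* By Corollary 6.3, each has volume $\lesssim\mathrm{cost}(I)$ for its interval $I$. Between two consecutive steps of index greater than $i$, there are fewer than $b$ steps of index $i$. Each payment of the schedule is therefore counted fewer than $b$ times for each $i$. The total volume is $\lesssim Rb\cdot\mathrm{COST}\lesssim\mathrm{COST}$.

This bounds the time for everything except solves. After any step, Lemma 5.1 shows that $\mathbf L$ has at most $n+\sum_Ck(C)^2$ nonzeros, where the sum runs over the proper clusters. By (I1) and Lemma 5.3, the own and outer ends of each cluster are $\psi$-expanding. Lemma 4.2 with $p=1$, applied at each of the $J$ levels, gives
$$n+\sum_Ck(C)^2\lesssim\sum_uc_u$$
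for every ordering of $G_\tau$. This is the second assertion of the theorem. It also shows that each of our solves takes time $\lesssim$ what the schedule pays for the same solve. ∎

## 8. Summary.

For matrices with $n^{o(1)}$ nonzeros per row, foreknowledge of the modifications and free ordering computations are together worth at most a factor $n^{o(1)}$. One deterministic online method matches every schedule of updates, downdates, exchanges, and refactorizations to within that factor. The pattern may change at every step, and no assumption is made about separators or treewidth.

The result has several limits. It assumes exact arithmetic, and we have not analyzed rounding errors. The schedules use classical operation counts, so the theorem makes no comparison with fast matrix multiplication or iterative methods. The time bound is amortized. The overhead is too large to recommend the method as it stands, and we report no experiments.

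The factor $\Delta^{O(1)}$ arises mainly because the method cuts edges while a schedule removes vertices. Eliminating it would extend the theorem to matrices with dense rows. It is also open whether $q^{O(1)}$ can be replaced by a power of $\log n$ when all symbolic work is counted.
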